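# Uniqueness criteria for the ℓ₀ gradient regularized model with box constraints under generic blur and subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ₀ gradient regularized model with box constraints is known to have a unique global minimizer for almost all data when the degradation matrix has full column rank. This excludes zooming and every other problem with fewer data than pixels. This work replaces the rank assumption by a local counting condition, for zero-padded convolution with a generic kernel followed by arbitrary subsampling. Firstly, for almost all data, a local minimizer with fewer gray levels than samples around each pixel shares its energy with no other local minimizer. This count is sharp. Secondly, for a bounded box, global minimizers satisfy the counting condition under explicit assumptions that do not involve the image size. In particular, zooming by a factor $s$, with the box $[0,1]$ and a generic averaging kernel of width at least $4s$, has a unique solution for almost all data with entries in $[0,1]$, provided that the fidelity parameter satisfies $\alpha\le 10^{-4}$. Sufficiently wide and slowly varying kernels allow any given $\alpha$. Finally, for every matrix we improve the known lower bound for the nonzero gradients of global minimizers. The new bound is asymptotically exact for denoising with the box $[0,1]$ and unrestricted data.

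**Keywords:** image restoration, ℓ₀ gradient regularization, box constraints, super-resolution, uniqueness

## 1. Introduction

Image restoration seeks an image $\underline u$ with $N=n^2$ pixels from data

$$f=A\underline u+\xi\in\mathbf R^M,$$

where the matrix $A$ describes the degradation and $\xi$ is noise. We study the model

$$(\mathrm P)\qquad \min_{u\in X}\ \mathcal F(u):=\frac{\alpha}{2}\|Au-f\|^2+\mathcal R(\nabla u),\qquad X:=\{u\in\mathbf R^N:\ \underline b\le u\le\bar b\}.$$

Here $\alpha>0$, $-\infty\le\underline b<\bar b\le+\infty$, and $\mathcal R(\nabla u)$ counts the pixels where the discrete gradient is nonzero. This regularizer is a form of the Potts prior [6]. Penalties of this type are used for smoothing [15], for linear inverse problems [12] and for super-resolution [1].

The energy is nonconvex and discontinuous, so uniqueness can be expected only for almost all data. Wittich *et al* [14] obtained such a result for one-dimensional denoising. Nikolova [10] treated the penalty $\|u\|_0$ without constraints. She proved uniqueness for generic $M\times N$ matrices and generic data, when the penalty is strong enough to force fewer than $M$ nonzero entries. For (P), Feng, Wu and Zeng [4] described the local minimizers (see also [3]) and proved two results that we improve here.

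1. If $A$ has full column rank, then for almost all $f$ distinct local minimizers have distinct energies, and hence (P) has a unique solution [4, theorem 3.16 and corollary 3.17].
2. Every nonzero gradient of a solution has norm at least [4, theorem 4.1]
$$\min\Big\{\frac{\sqrt5-1}{2\sqrt{\alpha N}\|A\|_2},\ \frac{\bar b-\underline b}{\sqrt2}\Big\}.\tag{1}$$

Lower bounds like (1) for continuous penalties can be found in [2, 9, 16].

Full column rank fails as soon as $M<N$. Results for generic matrices do not cover zooming either, because the subsampled convolutions with a $k\times k$ kernel form a space of dimension at most $k^2$, however large the image is. Moreover, the zooming matrices of large images have null vectors supported on $O(k^2)$ pixels. This suggests looking for a local criterion.

We consider zero-padded convolution with a generic $k\times k$ kernel, sampled on an arbitrary finite set. Let $d(p)$ be the number of samples whose kernel window contains the pixel $p$. Our results are as follows.

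- For every matrix and almost all $f$, two local minimizers with equal energy have the same image under $A$ (proposition 3.2). This contains [4, theorem 3.16] and is our starting point.
- For a generic kernel, any $\alpha$, any box and almost all $f$, a local minimizer shares its energy with no other if it has fewer than $d(p)$ gray levels within distance $k-1$ of each pixel $p$ (theorem 3.6). The statement becomes false if $d(p)$ levels are allowed.
- For a bounded box, every global minimizer meets this criterion if $d(p)\ge16$ everywhere and $\alpha$ is below an explicit threshold. The threshold depends only on the range of the residuals and on the uniformity of the sampling. A second condition covers large $\alpha$ for wide, slowly varying kernels (theorem 4.4). Under these conditions, zooming a large image by a factor $s$ has a unique solution for almost all bounded data, with only about $N/s^2$ samples (corollary 4.5).
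- For every nonzero matrix, the first term of (1) can be increased by a factor of at least $(\sqrt5+1)/2$ (theorem 4.6). No larger factor is valid for all instances of (P).

The second and third items are the main results. Their proofs use several earlier ideas. Comparing energies through orthogonal projections comes from [4, 10]. Lemma 3.3 is a classical fact on matrix spaces of bounded rank, going back to Flanders [5]. Measuring sparsity window by window was proposed for convolutional sparse coding by Papyan, Sulam and Elad [11], who derive uniqueness of exact representations from a bound on the stripe-spark. Region merging and Euler's formula are standard in segmentation [8], and local finiteness results for continuum models appear in [7, 13]. The new steps are to turn a coincidence of energies into a local lower bound on the number of gray levels, and to prove an explicit upper bound on that number for the isotropic discrete penalty.

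Section 2 fixes the notation. Sections 3 and 4 treat local and global minimizers, respectively. Section 5 gives examples on sharpness, and section 6 concludes.

## 2. Notations

Let $n\ge2$ and $\mathbb P:=\{1,\dots,n\}^2$. An image is a vector indexed by $\mathbb P$, the first coordinate being the row. We put $e_1=(1,0)$ and $e_2=(0,1)$, and write $\prec$ for the lexicographic order on $\mathbf Z^2$. The indicator vector of a set $S$ is $\mathbf 1_S$, its cardinality is $\sharp S$, and $\|\cdot\|$ is the Euclidean norm.

As in [4], the gradient consists of forward differences with the Neumann boundary condition. We call $\mathbb B_p:=\{p,p+e_1,p+e_2\}\cap\mathbb P$ the *stencil* of $p$. Then

$$\sigma(\nabla u):=\{p\in\mathbb P:\ u\text{ is not constant on }\mathbb B_p\},\qquad \mathcal R(\nabla u)=\sharp\sigma(\nabla u).$$

Problem (P) always has a solution. Indeed, the fidelity term attains its minimum on each of the finitely many polyhedra $\{u\in X:\sigma(\nabla u)\subseteq\omega\}$, $\omega\subseteq\mathbb P$, and it suffices to compare these minima after adding $\sharp\omega$.

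The window of radius $r$ at $p$ is $Q(p,r):=\{y\in\mathbb P:\|y-p\|_\infty\le r\}$. A value of $u\in X$, and the corresponding level set, is called *free* if the value lies in $(\underline b,\bar b)$. We set

$$V(u):=\operatorname{span}\{\mathbf 1_S:\ S\text{ is a free level set of }u\},\qquad L(u):=u+V(u).$$

The affine space $L(u)$ is determined by the level sets of $u$ and by which of them carry $\underline b$ and $\bar b$. Hence only finitely many such spaces occur.

**Definition 2.1.** Let $K\subset\mathbf Z^2$ be a $k\times k$ square, and let $\Omega\subset\mathbf Z^2$ be a set of $M$ samples. For a kernel $h\in\mathbf R^K$, define

$$(A_hu)[x]:=\sum_{t\in K}h[t]\,u[x+t],\qquad x\in\Omega,$$

where $u$ is extended by zero outside $\mathbb P$.

To allow symmetry constraints, we let the kernel range over a nonzero subspace $H\subseteq\mathbf R^K$ spanned by integer vectors. The main case is $H=\mathbf R^K$.

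**Definition 2.2.** A kernel $h\in H$ is *generic in $H$* if every homogeneous polynomial with rational coefficients that vanishes at $h$ vanishes on all of $H$.

There are countably many such polynomials, so almost every kernel in $H$ is generic. Genericity is invariant under nonzero scaling, so almost every kernel in $H$ with sum one is generic as well. The notion does not depend on $n$, $\Omega$, $\alpha$ or the box.

**Definition 2.3.** Let $K_H$ be the set of $t\in K$ for which some $g\in H$ satisfies $g[t]=1$ and $g[t']=0$ for all $t'\succ t$. We put

$$\Omega_p:=\Omega\cap(p-K_H),\qquad d(p):=\sharp\Omega_p,$$

$$d_*:=\min_{p\in\mathbb P}d(p),\qquad d^*:=\max_{y\in\mathbf Z^2}\sharp\big(\Omega\cap(y-K)\big).$$

If $H=\mathbf R^K$, then $K_H=K$ and $d(p)$ has the meaning given in the introduction.

We shall use two elementary counts.

**Lemma 2.4.** *Let $Q\subseteq\mathbb P$ be a rectangle and let $u$ be an image.*

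*(a) The image $u$ takes at most $1+\sharp(\sigma(\nabla u)\cap Q)$ values on $Q$.*

*(b) Partition $Q$ into cells. Let $\ell$ be the number of pairs $\{y,y+e_i\}\subseteq\mathbb P$, $i=1,2$, that meet $Q$ without lying in one cell. If $v=u$ outside $Q$ and $v$ is constant on each cell, then*

$$\sharp(\sigma(\nabla u)\cap Q)\le \ell+\mathcal R(\nabla u)-\mathcal R(\nabla v).$$

**Proof.** (a) For each value, take the last pixel $y\in Q$ carrying it. Unless $y$ is the last pixel of $Q$, one of $y+e_1,y+e_2$ lies in $Q$ and has another value. Then $y\in\sigma(\nabla u)$.

(b) Let $y\in\sigma(\nabla v)$. If $\mathbb B_y$ misses $Q$, then $y\in\sigma(\nabla u)\setminus Q$. Otherwise one of the pairs $\{y,y+e_i\}$ is counted by $\ell$. □

## 3. The local minimizer

### 3.1. Equal energies for an arbitrary matrix

In this subsection $A$ is any $M\times N$ matrix.

**Lemma 3.1.** *If $u$ is a local minimizer of* (P)*, then $Au-f\perp AV(u)$. Thus $Au$ is the orthogonal projection of $f$ onto $AL(u)$.*

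**Proof.** Let $v\in V(u)$. For small $|\varepsilon|$, the image $u+\varepsilon v$ is feasible. It is constant on each level set of $u$, so $\mathcal R(\nabla(u+\varepsilon v))\le\mathcal R(\nabla u)$. Hence $\|A(u+\varepsilon v)-f\|^2$ has a local minimum at $\varepsilon=0$. □

**Proposition 3.2.** *Given $A$, $\alpha$ and the box, there is a closed set $Z\subset\mathbf R^M$ of measure zero with the following property. If $f\notin Z$ and $u,u'$ are local minimizers of* (P) *with $\mathcal F(u)=\mathcal F(u')$, then*

$$Au=Au',\qquad AV(u)=AV(u').\tag{2}$$

**Proof.** For distinct affine subspaces $W,W'\subseteq\mathbf R^M$, consider the polynomial

$$\psi_{W,W'}(f):=\operatorname{dist}(f,W)^2-\operatorname{dist}(f,W')^2.$$

It is nonpositive on $W$ and nonnegative on $W'$. If it were constant, it would be zero, and then $W=W'$. So it is nonconstant.

Let $Z$ be the union of the sets $\{\psi_{W,W'}=2j/\alpha\}$ over all integers $|j|\le N$ and all distinct $W,W'$ in the finite family $\{AL(v):v\in X\}$. This set is closed and has measure zero.

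By lemma 3.1, $\mathcal F(u)=\frac\alpha2\operatorname{dist}(f,AL(u))^2+\mathcal R(\nabla u)$, and likewise for $u'$. For $f\notin Z$, equal energies therefore force $AL(u)=AL(u')$. The projections of $f$ and the direction spaces then coincide, which is (2). □

From now on, $Z$ denotes this set. If $A$ has full column rank, (2) gives $u=u'$, and we recover [4, theorem 3.16].

### 3.2. Varying the kernel

Without the rank assumption, $u-u'$ may be a nonzero null vector. The next two lemmas show that, for a generic kernel, a null vector forces many independent directions near a single pixel.

**Lemma 3.3.** *Let $h$ be generic in $H$, and let $Y\subseteq\mathbf R^N$ be spanned by integer vectors. If $w\in Y$ and $A_hw=0$, then $A_gw\in A_hY$ for all $g\in H$.*

**Proof.** Let $r=\dim A_hY$, and let $E$ be an integer matrix whose columns span $Y$. The minors of order $r+1$ of $A_gE$ are homogeneous polynomials in $g$ with integer coefficients. They vanish at $h$, hence on $H$. Thus $\dim A_gY\le r$ for all $g\in H$.

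Choose $y_1,\dots,y_r\in Y$ such that the vectors $A_hy_i$ form a basis of $A_hY$. For $\varepsilon\neq0$, the $r+1$ vectors

$$A_{h+\varepsilon g}y_1,\ \dots,\ A_{h+\varepsilon g}y_r,\qquad \varepsilon^{-1}A_{h+\varepsilon g}w=A_gw$$

lie in $A_{h+\varepsilon g}Y$, so they are linearly dependent. Dependence persists as $\varepsilon\to0$. Hence $A_gw\in A_hY$. □

**Lemma 3.4.** *Let $w\ne0$ be an image, and let $p$ be the first pixel with $w[p]\neq0$. The restrictions to $\Omega_p$ of the vectors $A_gw$, $g\in H$, span $\mathbf R^{\Omega_p}$.*

**Proof.** For each $x\in\Omega_p$, choose $g_x\in H$ with $g_x[p-x]=1$ and $g_x[t]=0$ for $t\succ p-x$. The zero extension of $w$ vanishes at all points preceding $p$, and the order is translation invariant. For $y\in\Omega_p$ we therefore have

$$(A_{g_x}w)[y]=\sum_{t\in K,\ t\preceq p-x}g_x[t]\,w[y+t]=\begin{cases}0,&y\prec x,\\ w[p],&y=x.\end{cases}$$

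These restrictions form a triangular matrix with nonzero diagonal. □

### 3.3. The resolved local minimizer

**Definition 3.5.** An image $u\in X$ is *resolved* if, for every $p\in\mathbb P$, it takes fewer than $d(p)$ free values on $Q(p,k-1)$.

This condition can be read off the image. It restricts neither the shapes nor the contrasts of the level sets.

**Theorem 3.6.** *Let $A=A_h$ with $h$ generic in $H$, and let $f\notin Z$. If $u$ is a resolved local minimizer of* (P)*, then every other local minimizer, resolved or not, has a different energy.*

**Proof.** Suppose that $u'\ne u$ is a local minimizer with the same energy. Put

$$w:=u-u',\qquad Y:=V(u)+V(u')+\mathbf Rw.$$

By (2), $Aw=0$ and $AY=AV(u)$.

- *step 1: show that $Y$ is spanned by integer vectors*

If both bounds are infinite, then $u\in V(u)$. If exactly one bound $b$ is finite, then $u-b\mathbf 1_{\mathbb P}\in V(u)$. The same holds for $u'$, so in these two cases $Y=V(u)+V(u')$.

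If both bounds are finite, let $S=\{u=\bar b\}$ and $S'=\{u'=\bar b\}$. Then

$$u-\underline b\mathbf 1_{\mathbb P}-(\bar b-\underline b)\mathbf 1_S\in V(u),$$

and similarly for $u'$. Hence $Y=V(u)+V(u')+\mathbf R(\mathbf 1_S-\mathbf 1_{S'})$.

- *step 2: count dimensions near one pixel*

Lemma 3.3 gives $A_gw\in AV(u)$ for all $g\in H$. Let $p$ be the first pixel with $w[p]\ne0$. By lemma 3.4, the restriction of $AV(u)$ to $\Omega_p$ has dimension $d(p)$.

The samples in $\Omega_p$ depend only on the pixels in $(p-K+K)\cap\mathbb P=Q(p,k-1)$. So only free level sets meeting this window contribute to the restriction, and there must be at least $d(p)$ of them. This contradicts definition 3.5. □

**Corollary 3.7.** *Let $A=A_h$ with $h$ generic in $H$, and let $f\notin Z$. If one solution of* (P) *is resolved, then it is the only solution. This is the case whenever $\mathcal F(v)<d_*-1$ for some $v\in X$.*

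**Proof.** The first assertion follows from theorem 3.6. For the second, lemma 2.4(a) shows that a solution takes at most $1+\mathcal F(v)<d_*$ values. □

Generic dense matrices are a special case of definition 2.1, with $d_*=M$; see section 5(a). The last assertion is then a counterpart for (P) of the uniqueness result in [10]. For a fixed kernel, however, $d_*$ stays bounded while the energy typically grows with the image. A local estimate is needed in that situation.

## 4. The global minimizer

### 4.1. The number of gray levels in a window

Let $\eta\ge0$ be an integer. We say that $u\in X$ is *$\eta$-minimal* in a rectangle $Q\subseteq\mathbb P$ if

$$\mathcal R(\nabla u)\le\mathcal R(\nabla v)+\eta\qquad\text{for all }v\in X\text{ with }v=u\text{ outside }Q.$$

We shall bound the number of values of such an image. A stencil with three values costs no more than a stencil with two, so merging a small region into a neighbor need not reduce $\mathcal R$. The regions that survive merging will be counted by the following form of Euler's formula.

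**Lemma 4.1.** *Partition the vertices of a simplicial triangulation of the sphere into $c\ge2$ sets, each inducing a connected graph. Call a face* mixed *if its vertices lie in three different sets. Then there are at most $2c-4$ mixed faces.*

**Proof.** Each set spans a connected proper subcomplex of the sphere, whose Euler characteristic is at most one. Let $T_j$ be the number of faces meeting exactly $j$ sets. There are $T_2+\frac32T_3$ edges joining different sets. Therefore

$$2\le c-\big(T_2+\tfrac32T_3\big)+(T_2+T_3)=c-\tfrac12T_3.\qquad\square$$

Let $Q$ be a rectangle with at least two rows and two columns. A side of $Q$ is *outer* if it lies on the corresponding side of $\mathbb P$. The *rim* of $Q$ is the union of the other sides, and $Q^\circ$ denotes $Q$ without its rim.

**Proposition 4.2.** *Let $u$ be $\eta$-minimal in $Q$. Suppose that $Q$ has $\nu$ outer sides and that its rim contains $q$ pixels of $\sigma(\nabla u)$. Then the number of values of $u$ on $Q^\circ$ is at most*

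$$\max\{1,\ 2q+3\nu-1\}+2\eta.$$

**Proof.** Call two pixels *adjacent* if they differ by $\pm e_1$, $\pm e_2$ or $\pm(e_1-e_2)$. Equivalently, they are distinct and lie in a common stencil. A *region* of an image $v$ is a connected component of a level set of $v|_Q$. An *island* is a region that misses the rim.

All pixels of $\mathbb P$ adjacent to a pixel of $Q^\circ$ lie in $Q$. Hence a stencil meeting an island lies in $Q$. If $v$ is constant on such a stencil, the stencil lies in the island. It follows that changing the value of an island creates no new element of $\sigma(\nabla v)$.

- *step 1: merge islands*

Start with $v=u$. Suppose that a nonconstant stencil meets an island, and that its pixels outside islands all have the same value. Give this value to every island meeting the stencil. If all pixels of the stencil lie in islands, use the value of any one of them.

This operation preserves feasibility and changes nothing outside $Q^\circ$. It lowers $\mathcal R$ by at least one, and it removes at most two values from $v(Q^\circ)$. By $\eta$-minimality, it can be performed at most $\eta$ times. The final image $v$ satisfies

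$$\sharp u(Q^\circ)\le\sharp v(Q^\circ)+2\eta\tag{3}$$

and has the following property:

$(*)$ every nonconstant stencil meeting an island consists of one island pixel and two non-island pixels with different values.

In particular, no two islands of $v$ are adjacent. If the rim is empty, all regions are islands, so there is only one region and (3) finishes the proof. Assume from now on that the rim is nonempty.

- *step 2: find three mixed faces at each island*

Adjacency triangulates the rectangle $Q$. Join a new vertex $\infty$ to every pixel on the four sides of $Q$. This gives a triangulation of the sphere. Partition its vertices into the regions of $v$ and the set $\{\infty\}$.

Let $S$ be an island. By $(*)$, each stencil that meets $S$ without lying in $S$ is a mixed face.

Suppose first that $S$ misses all four sides of $Q$. Choose $p_0\in S$ with the largest sum of coordinates, and $p_i\in S$ with the smallest $i$th coordinate, $i=1,2$. The stencils $\mathbb B_{p_0}$, $\mathbb B_{p_1-e_1}$ and $\mathbb B_{p_2-e_2}$ meet $S$ without lying in it. They are distinct, because their unique island pixels occupy different positions in the stencil.

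Suppose next that $S$ meets the boundary cycle of $Q$. Since $S$ misses the rim, at least two edges of this cycle have exactly one end in $S$. Together with $\infty$, they give two mixed faces. A stencil containing one of these edges gives a third.

Thus every island meets at least three mixed faces. No face meets two islands, since islands are not adjacent.

- *step 3: count the regions*

Let $c_0$ be the number of regions meeting the rim, and let $c_1$ be the number of islands. Let $q'$ be the number of edges along the non-outer sides whose ends have different values. These edges form with $\infty$ a further $q'$ mixed faces, none of which meets an island. Lemma 4.1 gives

$$3c_1+q'\le2(c_0+c_1+1)-4,\qquad\text{so}\qquad c_0+c_1\le3c_0-q'-2.$$

If $\nu=0$, the rim is a cycle and $c_0\le\max\{1,q'\}$. If $\nu\ge1$, it consists of at most $\nu$ paths and $c_0\le q'+\nu$. In both cases,

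$$c_0+c_1\le\max\{1,\ 2q'+3\nu-2\}.\tag{4}$$

Recall that $v=u$ on the rim. Assign each edge $\{y,y+e_i\}$ counted by $q'$ to the rim pixel $y\in\sigma(\nabla u)$. Only the first pixel $z$ of $Q$ can receive two edges, so $q'\le q+1$.

If $q'=q+1$, then $z$ lies on the rim and differs in value from its only two neighbors in $Q$. The region $\{z\}$ then misses $Q^\circ$ and can be left out of the count. In either case, (4) yields $\sharp v(Q^\circ)\le\max\{1,2q+3\nu-1\}$. Now apply (3). □

**Theorem 4.3.** *If $u$ is $\eta$-minimal in $Q(p,9k-1)$, then $u$ takes at most $15+4\eta$ values on $Q(p,k-1)$.*

**Proof.** Let $Q=Q(p,9k-1)$ have $\nu$ outer sides. Replace $u$ on $Q$ by a feasible constant. Lemma 2.4(b), with a single cell, gives

$$\sharp(\sigma(\nabla u)\cap Q)\le(4-\nu)(18k-1)+\eta.$$

The rim of $Q(p,r)$ consists of pixels at distance exactly $r$ from $p$. So the $8k$ rims with $k\le r\le9k-1$ are disjoint and miss $Q(p,k-1)$. One of them contains $q$ pixels of $\sigma(\nabla u)$, where

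$$q\le\frac{(4-\nu)(18k-1)+\eta}{8k}<2(4-\nu)+1+\eta.$$

Thus $q\le8-2\nu+\eta$. The corresponding rectangle has at most $\nu$ outer sides, and $u$ is $\eta$-minimal in it. Proposition 4.2 bounds the number of values by

$$2(8-2\nu+\eta)+3\nu-1+2\eta\le15+4\eta.\qquad\square$$

### 4.2. Uniqueness of the global minimizer

In this subsection the box is bounded. Extending $h$ by zero, we define

$$D:=\max_{v\in X}\|A_hv-f\|_\infty,\qquad \tau(h):=\sum_{t\in\mathbf Z^2}\sum_{i=1}^2\big|h[t+e_i]-h[t]\big|.$$

**Theorem 4.4.** *Let the box be bounded and let $A=A_h$. Suppose that one of the following conditions holds:*

*(a) $d_*\ge16$ and $\alpha D^2\le\dfrac{d_*}{4000\,d^*}$;*

*(b) $k\big(8+17\sqrt\gamma\big)<d_*$, where $\gamma:=\alpha D(\bar b-\underline b)\tau(h)d^*$.*

*Then every solution of* (P) *is resolved. If, in addition, $h$ is generic in $H$ and $f\notin Z$, then* (P) *has exactly one solution.*

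**Proof.** Let $u$ be a solution and let $p\in\mathbb P$. By corollary 3.7, it suffices to show that $u$ takes fewer than $d_*$ values on $Q(p,k-1)$.

- *Case (a)*

Let $v\in X$ agree with $u$ outside $Q(p,9k-1)$. The samples where $Av$ and $Au$ differ lie in a square of side $19k-2$. This square is covered by $19^2$ translates of $-K$, so it contains at most $361d^*$ samples. From $\mathcal F(u)\le\mathcal F(v)$ we get

$$\mathcal R(\nabla u)-\mathcal R(\nabla v)\le\frac\alpha2\cdot361d^*D^2\le\frac{361}{8000}d_*.$$

Hence theorem 4.3 applies with $\eta=\lfloor361d_*/8000\rfloor<d_*/22$. If $16\le d_*\le22$, then $\eta=0$ and $15<d_*$. If $d_*\ge23$, then $15+4\eta<15+2d_*/11<d_*$.

- *Case (b)*

Put $Q=Q(p,k-1)$ and $m=\lfloor\sqrt{9\gamma/2}\rfloor+1$. Divide each side of $Q$ into at most $m$ intervals of at most $l:=\lceil(2k-1)/m\rceil$ pixels. Note that $l-1<2k/m$. Let $v\in X$ be obtained from $u$ by averaging on each of the resulting cells.

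For a function $\phi$ on a cell $C$, with mean $\bar\phi$, we have

$$\sum_{y\in C}|\phi[y]-\bar\phi|\le(l-1)\sum_{\{y,y+e_i\}\subseteq C}|\phi[y+e_i]-\phi[y]|.\tag{5}$$

On an interval this holds because each difference $|\phi[y]-\phi[y']|$ is at most the total variation. On a rectangle it follows by averaging first along rows and then along columns.

The image $v-u$ has sum zero on each cell, and $|v-u|\le\bar b-\underline b$. In computing $(A(v-u))[x]$, we may therefore subtract from $\phi=h[\,\cdot-x]$ its mean on each cell. By (5),

$$\|A(v-u)\|_\infty\le\frac{2k}{m}(\bar b-\underline b)\tau(h).$$

The affected samples lie in a square of side $3k-2$, so there are at most $9d^*$ of them. At each of them the squared residual changes by at most $2D\|A(v-u)\|_\infty$. Hence

$$\mathcal R(\nabla u)-\mathcal R(\nabla v)\le\frac{18k\gamma}{m}.$$

Now apply both parts of lemma 2.4, with $\ell\le2(m+1)(2k-1)$:

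$$\sharp u(Q)\le1+2(m+1)(2k-1)+\frac{18k\gamma}{m}\le k\Big(4m+4+\frac{18\gamma}m\Big)\le k\Big(8+8\sqrt{9\gamma/2}\Big).$$

Since $8\sqrt{9/2}<17$, this number is less than $d_*$. □

We now specialize to zooming by an integer factor $s$. The data are the values of the zero-padded convolution on the lattice $s\mathbf Z^2$.

**Corollary 4.5.** *Let $X=[0,1]^N$ and $\Omega=s\mathbf Z^2\cap(\mathbb P-K)$. Let $h$ be generic in $\mathbf R^K$, with $h\ge0$ and $\sum_th[t]=1$. Suppose that*

$$k\ge4s\ \text{ and }\ \alpha\le10^{-4},\qquad\text{or}\qquad k\ge20s^2\ \text{ and }\ \alpha\le\frac{10^{-4}}{s^2\tau(h)}.$$

*Then, for every $n\ge2$, problem* (P) *with $A=A_h$ has a unique solution for almost all $f\in[0,1]^M$.*

**Proof.** Here $D\le1$, $d_*\ge\lfloor k/s\rfloor^2$ and $d^*\le\lceil k/s\rceil^2$. In both cases $k\ge4s$, so

$$d_*\ge16,\qquad \frac{d_*}{d^*}\ge\frac{16}{25},\qquad d_*\ge0.64\,\frac{k^2}{s^2},\qquad\sqrt{d^*}\le1.25\,\frac ks.$$

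The first hypothesis implies condition (a) of theorem 4.4. The second gives

$$k(8+17\sqrt\gamma)\le(0.4+0.2125)\frac{k^2}{s^2}<d_*,$$

which is condition (b). □

In this corollary, $\operatorname{rank}A\le M\le\lceil(n+k-1)/s\rceil^2$, which is about $N/s^2$ for large $n$. The uniform averaging kernel has $\tau=4/k$, so generic kernels close to it have $\tau\le5/k$. For these kernels, the admissible range of $\alpha$ grows linearly with $k$.

Symmetric blurs are also covered. Let $K=\{-r,\dots,r\}^2$, and let $H$ consist of the kernels invariant under the symmetries of the square. Then $K_H=\{(i,j):0\le j\le i\le r\}$ contains a square of side greater than $k/4$. For $k\ge16s$ this gives $d_*\ge16$ and $d_*/d^*\ge1/25$. The conclusion of corollary 4.5 therefore holds for averaging kernels generic in $H$ when $k\ge16s$ and $\alpha\le10^{-5}$.

### 4.3. The lower bound for nonzero gradients

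Lemma 3.1 also improves (1). Here the box is arbitrary and $A$ is any nonzero matrix. Put

$$\kappa(A):=\max_{x\in[0,1]^N}\|Ax\|\le\sqrt N\|A\|_2.$$

**Theorem 4.6.** *If $u$ solves* (P) *and $p\in\sigma(\nabla u)$, then*

$$\|(\nabla u)[p]\|\ge\min\Big\{\frac1{\sqrt\alpha\,\kappa(A)},\ \frac{\bar b-\underline b}{\sqrt2}\Big\}.$$

**Proof.** Let $a_-<a_+$ be the smallest and largest values of $u$ on $\mathbb B_p$, and let $\delta=a_+-a_-$. Then $\delta\le\sqrt2\|(\nabla u)[p]\|$. This settles the case $a_-=\underline b$, $a_+=\bar b$.

Suppose that $a_+<\bar b$. Give the value $a_-$ to every level set of $u$ that meets $\mathbb B_p$, and call the result $v\in X$. Only free level sets are changed, so $u-v\in V(u)$. Moreover, $0\le u-v\le\delta$ and $\sigma(\nabla v)\subseteq\sigma(\nabla u)\setminus\{p\}$. By lemma 3.1,

$$0\le\mathcal F(v)-\mathcal F(u)\le\frac\alpha2\|A(u-v)\|^2-1\le\frac\alpha2\delta^2\kappa(A)^2-1.$$

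Thus $\delta/\sqrt2\ge1/(\sqrt\alpha\,\kappa(A))$. If $a_->\underline b$, use the value $a_+$ instead. □

## 5. Examples

We give three exact examples, all with $X=[0,1]^N$. They show the following.

(a) The strict inequality in definition 3.5 is needed for theorem 3.6, and the bound on $\alpha$ cannot be dropped from theorem 4.4(a).

(b) For the uniqueness assertion of theorem 4.4, some condition on the kernel is needed, however small $\alpha$ is.

(c) The constant in the first term of theorem 4.6 is optimal.

**(a)** Let $3\le M\le n$ and $\Omega=\{(jn,0):0\le j<M\}$. Let $K\supseteq\mathbb P-\Omega$ and $H=\mathbf R^K$. The sets $\mathbb P-x$, $x\in\Omega$, are disjoint. Hence $A_g$ ranges over all $M\times N$ matrices, and $d(p)=d^*=M$. For generic $h$, the matrix $A=A_h$ maps every $M$-dimensional space spanned by integer vectors bijectively onto $\mathbf R^M$. Indeed, the relevant determinant is a nonzero homogeneous integer polynomial in the kernel.

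Let $\omega_1$ and $\omega_2$ consist of the first $M-1$ pixels of the first column and of the first row, respectively. Let $C_i$ be the $M$-dimensional space of images that are constant outside $\omega_i$. Each $u\in C_i$ has $\sigma(\nabla u)\subseteq\omega_i$. For $f$ near $\frac12A\mathbf 1_{\mathbb P}$, there are $u_i\in C_i\cap X$ with $Au_i=f$.

By lemma 2.4(a), images with $\mathcal R\le M-2$ take at most $M-1$ values. So $A$ maps them into a finite union of hyperplanes. Choose an open ball of data near $\frac12A\mathbf 1_{\mathbb P}$ at distance $\varepsilon>0$ from this union, and let $\alpha>2M/\varepsilon^2$.

For every $f$ in this ball, the optimal value is $M-1$, and both $u_1$ and $u_2$ attain it. They are distinct, because $\sigma(\nabla u_i)=\omega_i$. Each takes at most $d(p)=M$ values. For $M\ge16$, the condition $d_*\ge16$ holds too.

**(b)** Given $\alpha>0$, let $n=2l+1$ with $l\ge2$ and $\alpha l>16$. Let $\Omega$ be $\mathbb P$ without its middle row, let $K=\{-4,\dots,4\}^2$ and $H=\mathbf R^K$, and take the nongeneric kernel $h=\mathbf 1_{\{0\}}$. Then $d_*\ge20$, $d^*\le81$, and $D\le1$ for data in $[0,1]^M$. So condition (a) of theorem 4.4 holds for small $\alpha$.

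Let $f^0$ equal $1/4$ above the middle row and $3/4$ below it, and let $f$ be sufficiently close to $f^0$. The optimal value is at most $n+\frac\alpha2\|f-f^0\|^2$.

Split the energy into the contributions of the $n$ columns. A column missing $\sigma(\nabla u)$ is constant, and for the data $f^0$ it contributes at least $\alpha l/16>1$. Any other column contributes at least one. Hence, for $f$ close to $f^0$, a solution $u$ has exactly one pixel of $\sigma(\nabla u)$ in each column, and $\|Au-f\|\le\|f-f^0\|$.

It follows that $u[(l,j)]\ne u[(l+2,j)]$ for all $j$, so $\sigma(\nabla u)$ lies in rows $l$ and $l+1$. Thus $u$ is constant above the middle row and constant below it. Filling the middle row with either value gives two distinct solutions. Uniqueness therefore fails on an open set of data.

**(c)** Let $A=I$, $n\ge4$ and $\alpha n(n-2)>16$. Put $\delta=\sqrt{2/(\alpha(N-3))}<1/2$ and $p_i=(i,1)$. Define $u^0$ by

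$$u^0[p_1]=\delta/2,\qquad u^0[p_2]=0,\qquad u^0[p_3]=1,\qquad u^0=\delta\ \text{ elsewhere}.$$

Let $G(v)=\frac\alpha2\|v-u^0\|^2+\mathcal R(\nabla v)$, so that $G(u^0)=3$. We claim that $G(v)>3$ for every other $v\in X$ with $v[p_2]=0$ and $v[p_3]=1$.

This is clear if $\mathcal R(\nabla v)\ge3$. Otherwise $\sigma(\nabla v)$ consists of $p_2$ and at most one more pixel. There are two cases.

- If $p_3\in\sigma(\nabla v)$, then $v$ vanishes outside $p_3$. Hence $G(v)=2+\frac\alpha2\delta^2(N-3+\frac14)>3$.
- If $p_3\notin\sigma(\nabla v)$, then $v[p_4]=1$. One of rows 3 and 4 misses $\sigma(\nabla v)$, so it is identically one. At least $n-2$ columns other than the first miss $\sigma(\nabla v)$, and they are identically one as well. Hence $G(v)\ge1+\alpha n(n-2)/8>3$.

Now take $f=u^0+\lambda(\mathbf 1_{\{p_3\}}-\mathbf 1_{\{p_2\}})$ with $\lambda>0$. Then

$$\mathcal F(v)=G(v)+\alpha\lambda\big(v[p_2]+1-v[p_3]\big)+\alpha\lambda^2.$$

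Let $u_\lambda$ be a solution, and let $v$ be a cluster point of $u_\lambda$ as $\lambda\to\infty$. Comparison with $u^0$ and lower semicontinuity of $G$ give $v[p_2]=0$, $v[p_3]=1$ and $G(v)\le3$. So $u_\lambda\to u^0$, and

$$\|(\nabla u_\lambda)[p_1]\|\to\frac{\delta}{\sqrt2}=\frac1{\sqrt{\alpha(N-3)}}.$$

The best data-independent lower bound for this problem thus lies between $1/\sqrt{\alpha N}$ and $1/\sqrt{\alpha(N-3)}$.

## 6. Conclusions and discussion

Full column rank is not necessary for the ℓ₀ gradient regularized model to have a unique solution for almost all bounded data. For a generic zero-padded blur followed by subsampling, it is enough that one solution has fewer gray levels than samples around each pixel. Theorem 4.4 guarantees this under conditions that do not depend on the image size. We also determined the optimal constant in the first term of the gradient lower bound.

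The following questions are not settled here.

- The constants $16$ and $4000$ are not optimized, and the range of $\alpha$ in theorem 4.4(a) is small. For larger $\alpha$ and narrow kernels, corollary 3.7 still applies, but its condition has to be checked on a solution.
- Our results concern almost every kernel, or almost every symmetric kernel. They do not decide uniqueness for a prescribed nongeneric kernel such as a sampled Gaussian.
- Zero padding is used in lemma 3.4. Periodic or reflective padding would need a replacement for that lemma.

## References

[1] Cascarano P, Calatroni L and Loli Piccolomini E 2020 Efficient ℓ⁰ gradient-based super resolution for simplified image segmentation (arXiv:2008.08470)

[2] Chen X, Ng M K and Zhang C 2012 Non-Lipschitz ℓ_p-regularization and box constrained model for image restoration *IEEE Trans. Image Process.* **21** 4709–21

[3] Feng X and Wu C 2019 Every critical point of an ℓ₀ composite minimization problem is a local minimizer (arXiv:1912.04498)

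[4] Feng X, Wu C and Zeng C 2018 On the local and global minimizers of ℓ₀ gradient regularized model with box constraints for image restoration *Inverse Problems* **34** 095007

[5] Flanders H 1962 On spaces of linear transformations with bounded rank *J. London Math. Soc.* **37** 10–6

[6] Geman S and Geman D 1984 Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images *IEEE Trans. Pattern Anal. Mach. Intell.* **6** 721–41

[7] Labourie C and Lemenant A 2026 Finite number of traces for Mumford–Shah minimizers in dimension 2 *C. R. Math.* **364** 301–10

[8] Morel J-M and Solimini S 1995 *Variational Methods in Image Segmentation* (Boston, MA: Birkhäuser)

[9] Nikolova M 2005 Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares *Multiscale Model. Simul.* **4** 960–91

[10] Nikolova M 2013 Description of the minimizers of least squares regularized with ℓ₀-norm. Uniqueness of the global minimizer *SIAM J. Imaging Sci.* **6** 904–37

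[11] Papyan V, Sulam J and Elad M 2017 Working locally thinking globally: theoretical guarantees for convolutional sparse coding (arXiv:1707.06066)

[12] Storath M, Weinmann A and Demaret L 2014 Jump-sparse and sparse recovery using Potts functionals *IEEE Trans. Signal Process.* **62** 3654–66

[13] Tamanini I and Congedo G 1996 Optimal segmentation of unbounded functions *Rend. Sem. Mat. Univ. Padova* **95** 153–74

[14] Wittich O, Kempe A, Winkler G and Liebscher V 2008 Complexity penalized least squares estimators: analytical results *Math. Nachr.* **281** 582–95

[15] Xu L, Lu C, Xu Y and Jia J 2011 Image smoothing via ℓ₀ gradient minimization *ACM Trans. Graph.* **30** 174

[16] Zeng C and Wu C 2018 On the edge recovery property of nonconvex nonsmooth regularization in image restoration *SIAM J. Numer. Anal.* **56** 1168–82
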